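# Monopoly Pricing in a Finite Market: The Exact Competitive Ratio for Every Symmetric, Monotone Benchmark with Nonincreasing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist that knows only the range of its customers' valuations can protect itself by price skimming. This paper asks what it can guarantee when there are $n$ customers and each may be priced from the valuations of the other $n-1$. For one product with ample capacity, we determine the optimal competitive ratio against every positive, symmetric and monotone revenue benchmark with nonincreasing returns. Returns refer to market size when valuations lie on a finite grid, and to the scale of the valuations when they lie in an interval, bounded or not. There are three findings. a) A single market, with independent equal-revenue valuations, is a worst case for all of these benchmarks, so the optimal ratio is given by one expectation. b) On a grid, an optimal policy is a data-dependent skimming rule that earns the same fraction of the benchmark at every valuation profile. c) The skimming ratio of Eren and Maglaras and the 2.42 theorem for digital goods auctions are special cases of one formula.

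## 1 Introduction

Monopoly pricing is straightforward when the demand curve is known. Eren and Maglaras (2010) studied the opposite case, in which the firm knows only that willingness-to-pay (WtP) lies in a range $[1,h]$. They showed that price skimming secures the fraction $1/(1+\ln h)$ of the full-information revenue on a fine price grid, and that the worst market is homogeneous. Once learning is allowed in their model, a short round of noiseless tests reveals the whole demand curve and the ratio approaches one. In practice a firm learns from finitely many customers or stores, and these differ from one another.

As an example, consider a chain with $n$ stores. It has observed demand at $n-1$ of them and must price the remaining one, which is equally likely to be any of the $n$. Nothing is assumed about how the local markets are related. Eren and Maglaras mention such differences between stores and leave them aside. The same problem arises when $n$ strategic customers report their valuations, since reports are truthful when each customer's price depends only on the reports of the others. How should the skimming rule respond to the data? What does it guarantee? Which market is now the worst?

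The answer depends on what the informed firm is allowed to do. It might charge one price, divide its stores into a few price zones, or be required to make a minimum number of sales. We summarize its revenue by a *benchmark* $B(v)$, where $v$ is the vector of valuations, and look for the largest $c$ such that some policy earns at least $cB(v)$ for every $v$.

There is a standard upper bound on $c$, due to Goldberg et al. (2004). Let the valuations $W_1,\dots,W_n$ be independent with $\mathbb P(W_i\ge p)=1/p$ at every feasible price $p$. Each price then earns one unit per customer in expectation, so $c\le n/\mathbb E B(W)$. We prove that for a broad class of benchmarks this bound is exact:

$$c^*(B)=\frac{n}{\mathbb E\,B(W_1,\dots,W_n)}. \tag{1}$$

Earlier work established (1) in particular cases. Goldberg et al. (2004) conjectured it for the best uniform price that makes at least two sales, with unbounded valuations. Hartline and McGrew (2005) treated three customers for a family of benchmarks.

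The closest work is Chen, Gravin and Lu (2014). They characterize the attainable ratios for any monotone benchmark by a system of inequalities, one for each upward-closed set of profiles. This leaves open which set is binding for a given benchmark. They verify the inequalities for two benchmarks, proving the conjecture above, for which $1/c^*$ tends to about 2.42. Chen, Gravin and Lu (2015) treat a third benchmark. Our main step verifies the inequalities for the whole class at once.

Other related work includes Segal (2003), who studies pricing from other customers' bids under unknown demand. Bergemann and Schlag (2008) and Anunrojwong, Balseiro and Besbes (2023) use support information to sell a single item. Bahamou, Besbes and Mouchtaki (2024) measure the value of a few exact observations of one demand curve.

Throughout, there is one product, capacity is ample, and benchmarks are positive, symmetric and nondecreasing. Our results are as follows.

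1) On any finite price grid, (1) holds whenever the benchmark has nonincreasing returns to market size (Theorem 2.1).

2) On an interval of prices, bounded or not, (1) holds whenever the benchmark has nonincreasing returns to scale. This includes every scale-invariant benchmark (Theorem 3.1).

3) On a grid, we obtain the exact ratio for equally sized stores with arbitrary demand curves, against an informed firm with $J$ price zones (Proposition 4.1). On an interval, we evaluate (1) for uniform pricing with any minimum number of sales (Proposition 4.2).

Three observations stand out. First, the adversary need not know which benchmark is in use. The distribution that it uses to hide one common valuation from an uninformed firm remains optimal, but it is now drawn separately for each customer.

Second, skimming survives learning. The firm shifts time among the price points in response to the data, and it does so in a way that leaves the adversary indifferent among all profiles on the grid.

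Third, the results rest on one comparison. Weighting the equal-revenue market by the benchmark makes high valuations more likely. Under nonincreasing returns, the effect is no greater than that of giving one customer the highest possible valuation.

The results have limits. The optimal policy is the limit of an iteration and is not given in closed form. It uses the valuations of all other customers, so for a firm that learns sequentially, (1) is only an upper bound.

Section 2 treats a finite price grid and Section 3 a continuum of prices. Section 4 gives applications. Two proofs are deferred to the appendix.

## 2 Pricing in a Finite Market

### 2.1 Problem formulation

The firm sells one product at zero cost to $n$ customers. Customer $i$ wants one unit and has WtP $v_i$ in a known set $P$, whose smallest element is normalized to one. In this section $P=\{p_1,\dots,p_K\}$ with $1=p_1<\dots<p_K$. We write $v_{-i}$ for $v$ without its $i$th coordinate, and $v_{(1)}\ge\dots\ge v_{(n)}$ for the ordered valuations.

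A *policy* $t$ specifies, for each $i$ and each $u\in P^{n-1}$, a probability distribution $t_i(\cdot\mid u)$ on $P\cup\{\infty\}$. The price $\infty$ means that no offer is made. The distribution can be read as a random price or as the fractions of the sales horizon spent at each price. Truthful auctions with unlimited supply take this form (Goldberg et al. 2006). The revenue and the competitive ratio are

$$R(t,v)=\sum_{i=1}^n\int_{[1,v_i]}p\;t_i(dp\mid v_{-i}),\qquad c^*(B)=\sup_t\,\inf_{v\in P^n}\frac{R(t,v)}{B(v)}. \tag{2}$$

A *benchmark* is a function $B:P^n\to(0,\infty)$ that is symmetric and nondecreasing in each coordinate. It has *nonincreasing returns to market size* if

$$\sum_{i=1}^n\big[B(v)-B(1,v_{-i})\big]\le B(v)\qquad\text{for all }v\in P^n. \tag{3}$$

In words, the customers' marginal contributions add up to at most the total.

The main example is the revenue of an informed firm that may use at most $J$ different prices:

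$$B_J(v)=\max_{A\subseteq P,\ 1\le |A|\le J}\ \sum_{i=1}^n\max_{p\in A}\,p\,\mathbf 1\{p\le v_i\}. \tag{4}$$

To check (3), fix an optimal set $A$ for $v$. Lowering $v_i$ to one reduces $B_J$ by at most the $i$th term of the sum, and these terms add up to $B_J(v)$.

Let $W=(W_1,\dots,W_n)$ have independent coordinates in $P$ with the *equal-revenue* distribution, $\mathbb P(W_i\ge p)=1/p$ for $p\in P$. We set $U=(W_2,\dots,W_n)$ and $\lambda=\mathbb E B(W)/n$. When $\lambda$ is finite, $Q$ denotes the law of $W$ reweighted by $B$:

$$\mathbb E_Q\,g(W)=\frac{\mathbb E[B(W)g(W)]}{n\lambda}.$$

### 2.2 Characterization of the optimal pricing policy

**Theorem 2.1** *Let $P$ be a finite grid and let $B$ be a benchmark satisfying (3). Then $c^*(B)=1/\lambda$. Moreover, there is a policy with $R(t,v)=B(v)/\lambda$ for every $v\in P^n$.*

The proof has two ingredients. Let $v^-$ denote $v$ with one largest coordinate deleted. The first ingredient says that under $Q$ the vector $W^-$ is stochastically smaller than an ordinary sample of size $n-1$:

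$$\mathbb E_Q\,\psi(W^-)\le\mathbb E\,\psi(U)\quad\text{for all bounded, measurable, symmetric, nondecreasing }\psi:P^{n-1}\to\mathbb R. \tag{5}$$

For $n=1$ this holds trivially. The following lemma is proved in the appendix.

**Lemma 2.1** *On a finite grid, every benchmark that satisfies (3) also satisfies (5).*

The second ingredient turns (5) into a policy. It is a symmetric form of the characterization of Chen, Gravin and Lu (2014). We give a different proof, using matrix scaling (Sinkhorn and Knopp 1967) and its usual logarithmic potential. The point is that scaling preserves monotonicity. Fathi, Gozlan and Prod'homme (2020) use a similar preservation argument, for convexity, in optimal transport.

**Proposition 2.1** *Let $P$ be a finite grid and let $B$ be a benchmark satisfying (5). Then there is a policy with $R(t,v)=B(v)/\lambda$ for every $v\in P^n$.*

**Proof:** We divide the target revenue $B(v)/\lambda$ among the customers in proportion to weights, and adjust the weights until each customer's payments come from a price distribution.

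*Step 1: the weights.* Define positive functions $\theta_r$ on $P^{n-1}$ by $\theta_0\equiv1$ and

$$\Theta_r(v)=\sum_{i=1}^n\theta_r(v_{-i}),\qquad \theta_{r+1}(u)=\lambda\Big/\,\mathbb E\!\left[\frac{B(W_1,u)}{\Theta_r(W_1,u)}\right]. \tag{6}$$

If $\theta_r$ is symmetric and nonincreasing, then so is $\Theta_r$. Hence $B/\Theta_r$ is symmetric and nondecreasing, and $\theta_{r+1}$ is symmetric and nonincreasing. By induction this holds for all $r$.

Define the payment of a customer with valuation $x$, when the others have valuations $u$, and its mean:

$$\pi_r(x,u)=\frac{B(x,u)}{\lambda}\cdot\frac{\theta_r(u)}{\Theta_r(x,u)},\qquad \ell_r(u)=\mathbb E\,\pi_r(W_1,u)=\frac{\theta_r(u)}{\theta_{r+1}(u)}.$$

The function $\pi_r$ is nonnegative and nondecreasing in $x$, and

$$\sum_{i=1}^n\pi_r(v_i,v_{-i})=B(v)/\lambda. \tag{7}$$

Taking expectations in (7) and using symmetry gives $\mathbb E\,\ell_r(U)=1$.

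*Step 2: convergence of $\ell_r$.* Let

$$\Phi_r=\mathbb E_Q\ln\Theta_r(W)-\mathbb E\ln\theta_r(U),$$

so that $\Phi_0=\ln n$. Since $\Theta_r(v)\ge\theta_r(v^-)$, applying (5) to $\psi=-\ln\theta_r$ shows that $\Phi_r\ge0$.

By symmetry and (6),

$$\mathbb E_Q\frac{\Theta_{r+1}(W)}{\Theta_r(W)}=\frac1\lambda\,\mathbb E\!\left[\theta_{r+1}(U)\frac{B(W_1,U)}{\Theta_r(W_1,U)}\right]=1.$$

Jensen's inequality gives $\mathbb E_Q\ln(\Theta_{r+1}/\Theta_r)\le0$, and therefore $\Phi_{r+1}-\Phi_r\le\mathbb E\ln\ell_r(U)$. Summing over $r$ and using $\mathbb E\,\ell_r(U)=1$ yields

$$\sum_{r\ge0}\mathbb E\big[\ell_r(U)-1-\ln\ell_r(U)\big]\le\ln n.$$

The function $z-1-\ln z$ is nonnegative and tends to zero only as $z\to1$. Every $u\in P^{n-1}$ has positive probability. Hence $\ell_r(u)\to1$ for every $u$.

*Step 3: the policy.* By (7) the functions $\pi_r$ are uniformly bounded on a finite set, so a subsequence converges to some $\pi$. The limit is nonnegative, is nondecreasing in $x$, satisfies (7), and has $\mathbb E\,\pi(W_1,u)=1$ for every $u$. With the convention $\pi(p_0,u)=0$, set

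$$t_i(p_j\mid u)=\frac{\pi(p_j,u)-\pi(p_{j-1},u)}{p_j},\qquad j=1,\dots,K. \tag{8}$$

These numbers are nonnegative. Since $1/p_j=\mathbb P(W_1\ge p_j)$, their sum is $\mathbb E\,\pi(W_1,u)=1$. Under this policy customer $i$ pays $\pi(v_i,v_{-i})$, and (7) gives the claim. □

**Proof of Theorem 2.1:** Lemma 2.1 and Proposition 2.1 give a policy with ratio $1/\lambda$. Conversely, under any policy the price offered to customer $i$ is independent of $W_i$, so her expected payment is at most one. If $R(t,v)\ge cB(v)$ for all $v$, then $c\,n\lambda\le\mathbb E R(t,W)\le n$. □

For $n=1$ and $B(v)=v$ we have $\lambda=K-\sum_{j<K}p_j/p_{j+1}$ and $\pi(x)=x/\lambda$. Formula (8) is then the skimming rule in Theorem 2.1 of Eren and Maglaras (2010).

The proof also gives an algorithm. Applying (8) to $\pi_r/\max_u\ell_r(u)$, with the remaining probability on $\infty$, gives a feasible policy. Its ratio is $c^*(B)/\max_u\ell_r(u)$, which converges to the optimum. By symmetry the iteration needs only the number of customers at each grid point, so for fixed $K$ each step has size polynomial in $n$.

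## 3 Pricing over a Continuum

We now let $P=[1,h]$ with $1<h<\infty$, or $P=[1,\infty)$, in which case we write $h=\infty$. The definitions of Section 2.1 are unchanged. We do not require policies to be measurable in $u$, and neither direction of the proof uses such a requirement.

A benchmark has *nonincreasing returns to scale* if

$$B(sv)\le sB(v)\qquad\text{whenever }s\ge1\text{ and }v,\,sv\in P^n. \tag{9}$$

Equality holds for any benchmark whose definition does not depend on the unit of currency. Examples are $B_J$ and $\max_k a_kv_{(k)}$ for nonnegative weights $a_k$ that are not all zero. The three benchmarks of Chen, Gravin and Lu (2014, 2015) mentioned in the introduction are of the second type.

### 3.1 The optimal ratio

**Theorem 3.1** *Let $P$ be an interval as above and let $B$ be a benchmark satisfying (9). Then $c^*(B)=1/\lambda$, with $c^*(B)=0$ if $\lambda=\infty$. The supremum in (2) is attained.*

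We first note that (9) implies

$$B(sv\wedge h)\le sB(v)\qquad\text{for all }s\ge1,\ v\in P^n, \tag{10}$$

where the minimum is taken coordinatewise. If $s\le h$, the vector $(sv\wedge h)/s$ lies in $P^n$ and is at most $v$, so (10) follows from (9) and monotonicity. If $s>h$, the left side is the same as for $s=h$. Monotonicity and (10) also show that $B$ is continuous.

**Lemma 3.1** *If a benchmark satisfies (9) and $\lambda<\infty$, then it satisfies (5).*

**Proof:** We can write $W=X\wedge h$, where the $X_i$ are independent and $\mathbb P(X_i\ge x)=1/x$ for all $x\ge1$. By (10), the benchmark $x\mapsto B(x\wedge h)$ satisfies (9) on $[1,\infty)^n$. Replacing $\psi$ by $\psi(\cdot\wedge h)$, we may therefore assume $h=\infty$.

Put $W_{(n+1)}=1$ and $Y_k=W_{(k)}/W_{(k+1)}$. The variables $\ln W_i$ are independent standard exponentials. By the representation of their order statistics (Rényi 1953), $Y_1,\dots,Y_n$ are independent, and $Y_k$ has density $ky^{-k-1}$ on $[1,\infty)$. Let $Y'_1,\dots,Y'_{n-1}$ be the corresponding ratios for the sample $U$.

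Fix $k\ge2$ and values of $Y_{k+1},\dots,Y_n$. Let $H(y)$ be the expectation of $B(W)$ over $Y_1,\dots,Y_{k-1}$ when $Y_k=y$. Multiplying $Y_k$ by $s\ge1$ multiplies the $k$ largest valuations by $s$ and leaves the rest unchanged. By monotonicity and (9), it multiplies $B$ by at most $s$. Hence $H(y)/y$ is nonincreasing.

Under $Q$, the conditional density of $Y_k$ given $Y_{k+1},\dots,Y_n$ is proportional to

$$H(y)\,y^{-k-1}=\frac{H(y)}{y}\cdot y^{-k}.$$

This is the density of $Y'_{k-1}$ reweighted by a nonincreasing function. So the conditional law of $Y_k$ is stochastically smaller than the law of $Y'_{k-1}$, whatever the values conditioned on.

Now generate $Y_n,\dots,Y_2$ in this order under $Q$. Obtain $Y_k$ and $Y'_{k-1}$ by applying their conditional quantile functions to the same uniform variable, with an independent uniform variable for each $k$. The $Y'$ are then independent with the correct laws, and $Y_k\le Y'_{k-1}$ for all $k\ge2$. Consequently,

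$$W_{(j)}=\prod_{k=j}^nY_k\ \le\ \prod_{k=j-1}^{n-1}Y'_k=U_{(j-1)},\qquad j=2,\dots,n.$$

This proves (5). □

**Proof of Theorem 3.1:** For a finite grid $G\subset P$ containing 1, let $\lfloor\cdot\rfloor$ denote rounding down to $G$. The coordinates of $\lfloor W\rfloor$ have the equal-revenue distribution on $G$.

*Upper bound.* Suppose $R(t,v)\ge cB(v)$ for all $v$. Since $p\,\mathbb P(\lfloor W_i\rfloor\ge p)\le1$ for every $p$, averaging over the finitely many values of $\lfloor W\rfloor$ gives $c\,\mathbb E B(\lfloor W\rfloor)\le n$. Take increasing grids whose union is dense in $P$. Continuity of $B$ and monotone convergence give $c\le1/\lambda$.

*Lower bound.* Assume $\lambda<\infty$, as otherwise there is nothing left to prove. Fix $\varepsilon>0$ and $M\in P$ with $M>1$. Choose a grid $G$ from 1 to $M$ whose consecutive ratios are at most $1+\varepsilon$. Define

$$B_G(z)=\mathbb E\big[B(W)\,\big|\,\lfloor W\rfloor=z\big],\qquad z\in G^n.$$

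This function is finite and symmetric, has mean $n\lambda$, and satisfies $B_G(z)\ge B(z)$. It is nondecreasing, because the coordinates of $W$ are conditionally independent and the cells of the grid are ordered. It satisfies (5) on $G$, by Lemma 3.1 applied to functions of the form $\psi(\lfloor\cdot\rfloor)$.

Apply the policy of Proposition 2.1 for $B_G$ to the rounded valuations. Its prices lie in $G$, so rounding changes no purchase decision. For $v\in[1,M]^n$ we have $v\le(1+\varepsilon)\lfloor v\rfloor$, and (10) gives

$$R(t,v)=\frac{B_G(\lfloor v\rfloor)}{\lambda}\ge\frac{B(\lfloor v\rfloor)}{\lambda}\ge\frac{B(v)}{(1+\varepsilon)\lambda}.$$

Let $C_{\varepsilon,M}$ be the set of policies that earn at least $B(v)/((1+\varepsilon)\lambda)$ for every $v\in[1,M]^n$. We have just shown that it is nonempty.

The probability measures on the compact set $P\cup\{\infty\}\subseteq[1,\infty]$ form a weakly compact space. By Tychonoff's theorem, the set of policies is compact in the product topology. Each $R(\cdot,v)$ is upper semicontinuous, since $p\,\mathbf 1\{p\le v_i\}$ is bounded and upper semicontinuous in $p$. Thus each $C_{\varepsilon,M}$ is closed.

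Any finite intersection of these sets contains another one of them. They therefore have a common element, and this policy earns at least $B(v)/\lambda$ for every $v$. □

### 3.2 Discussion

None of the three structural assumptions can be omitted from Theorem 3.1. In each example below the other two hold, and we use the bound $R(t,v)\le\sum_iv_i$.

- *Symmetry.* Let $P=[1,20]$, $n=10$ and $B(v)=v_1$. Formula (1) gives $10/(1+\ln20)>2.5$, but the profile $(20,1,\dots,1)$ forces $c^*\le1.45$.
- *Nonincreasing returns.* Let $P=[1,20]$, $n=2$ and $B(v)=v_{(2)}^2$. Formula (1) gives $2/(1+2\ln20)>0.28$, but the profile $(20,20)$ forces $c^*\le0.1$.
- *Monotonicity.* Let $P=[1,\infty)$, $n=2$ and $B(v)=v_{(2)}(1+9\cdot\mathbf 1\{v_1=v_2\})$. Formula (1) gives 1, but the profile $(1,1)$ forces $c^*\le0.2$.

## 4 The Value of Learning from Other Markets

### 4.1 Stores with different demand curves

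We return to the chain of the introduction, with prices on a finite grid. Store $i$ has market size one and an arbitrary WtP distribution $F_i$ on $P$. Let $\bar F_i(p)$ be the fraction of its customers whose WtP is at least $p$. The price distribution at store $i$ may be any function of the other stores' distributions. An informed firm with $J$ price zones earns

$$\mathcal B_J(F)=\max_{A\subseteq P,\ 1\le|A|\le J}\ \sum_{i=1}^n\max_{p\in A}\,p\bar F_i(p).$$

**Proposition 4.1** *On a finite grid, the largest fraction of $\mathcal B_J(F)$ that can be guaranteed for all $F_1,\dots,F_n$ is $n/\mathbb E B_J(W)$.*

**Proof:** When every $F_i$ is a point mass, the problem is that of Theorem 2.1 with $B=B_J$. This gives the upper bound.

For the lower bound, let $t$ be the policy of Theorem 2.1 and let $V_i\sim F_i$ be independent. At store $i$ use the price distribution $\mathbb E\,t_i(\cdot\mid V_{-i})$. By independence, total revenue is $\mathbb E R(t,V)=c^*(B_J)\,\mathbb E B_J(V)$. Moving the expectation inside both maxima in (4) shows that $\mathbb E B_J(V)\ge\mathcal B_J(F)$. □

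Thus there is a worst case in which each store is homogeneous, as in the model without learning, while different stores are independent. If $J\ge n$, then $B_J(v)=\sum_iv_i$ and the ratio is $1/\mathbb E W_1$. This is the ratio without any information, so against store-by-store pricing the other stores' data do not improve the guarantee.

### 4.2 Closed-form ratios

Let $P$ be an interval. For $1\le m\le n$, let $B^{(m)}(v)=\max_{m\le k\le n}k\,v_{(k)}$ be the best revenue from a uniform price that makes at least $m$ sales. Write $b(j;N,q)=\binom Njq^j(1-q)^{N-j}$. The next result is proved in the appendix.

**Proposition 4.2** *For $1\le m\le n$ and $1<h\le\infty$,*

$$\frac1{c^*(B^{(m)})}=1+\int_1^h\ \max_{m-1\le j\le n-1}b\big(j;\,n-1,\,1/p\big)\,\frac{dp}{p}. \tag{11}$$

*For $m=1$ and fixed $h<\infty$, we have $1-c^*\sim\sqrt{2(h-1)/(\pi n)}$ as $n\to\infty$.*

For $n=m=1$ the right side of (11) is $1+\ln h$. For $m=2$ and $h=\infty$ it equals 2 when $n=2$ and $13/6$ when $n=3$, and in general it is the constant of Goldberg et al. (2004) and Chen, Gravin and Lu (2014). The formula shows how learning acts. Each price level contributes $dp/p$ to the cost of having no information, and the data multiply this contribution by a binomial point probability.

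Theorem 3.1 also covers benchmarks that are not based on a uniform price. Fix $J\ge2$ and $h<\infty$. In the equal-revenue market, prices $a_1\le\dots\le a_J$ earn $J-\sum_{j<J}a_j/a_{j+1}$ per customer in (4). By the inequality of arithmetic and geometric means, this is largest for a geometric sequence from 1 to $h$. The Glivenko–Cantelli theorem makes the sample revenue per customer converge uniformly over the prices, so

$$\lim_{n\to\infty}c^*(B_J)=\Big(J-(J-1)\,h^{-1/(J-1)}\Big)^{-1}.$$

This is the ratio of Eren and Maglaras for a geometric grid with $J$ points.

As a last example, let $h=\infty$, $n\ge2$ and $B(v)=n\prod_iv_i^{1/n}$. Since $\mathbb E W_1^{1/n}=n/(n-1)$, the optimal ratio is $(1-1/n)^n$. Tamuz (2013) showed that a firm that knows the WtP distribution earns at least $1/e$ of its geometric mean. In a large market, a firm that knows nothing attains the same constant in the limit.

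### 4.3 Numerical examples

Take $P=\{1,2\}$, $n=2$ and the benchmark $B_1$. The benchmark is 4 at the profile $(2,2)$ and 2 at the other three profiles. Hence $\mathbb E B_1(W)=5/2$ and $c^*=4/5$, compared with $2/3$ without data.

An optimal policy gives the two prices the weights $(0.8,0.2)$ when the other valuation is 1, and $(0.4,0.6)$ when it is 2. It earns $3.2$ at $(2,2)$ and $1.6$ elsewhere. Even after observing a high valuation, it spends 40% of the horizon at the low price.

Table 1 reports ratios for valuations in $[1,h]$.

*Table 1: Optimal competitive ratio against $J$ price zones.*

| $h$ | $n=1$ | $n=2$, $J=1$ | $n=3$, $J=1$ | $n\to\infty$, $J=1$ | $n\to\infty$, $J=2$ | $n\to\infty$, $J=3$ |
|---|---|---|---|---|---|---|
| 2 | 0.591 | 0.667 | 0.706 | 1 | 0.667 | 0.631 |
| 6 | 0.358 | 0.441 | 0.497 | 1 | 0.545 | 0.458 |
| 10 | 0.303 | 0.369 | 0.417 | 1 | 0.526 | 0.422 |

Against a uniform price the loss vanishes as the market grows. Against two or more price zones, much of it remains however many other stores are observed.

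## 5 Appendix

**Proof of Lemma 2.1:** Let $N_j$ be the number of coordinates of $W$ that are at least $p_j$, and let $q_j=p_j/p_{j+1}$. Under the original law, given $N_1,\dots,N_j$ with $N_j=k$, the count $N_{j+1}$ is $\mathrm{Bin}(k,q_j)$.

Fix $j<K$ and such a history with $k\ge1$. Up to order, it determines the list $z$ of the $n-k$ valuations below $p_j$. Let $Z_1,Z_2,\dots$ be independent with the law of $W_1$ given $W_1\ge p_{j+1}$. For $0\le s\le k$ define

$$H(s)=\mathbb E\,B\big(z,\underbrace{p_j,\dots,p_j}_{k-s},Z_1,\dots,Z_s\big)>0.$$

Under $Q$, the conditional probability that $N_{j+1}=s$ is proportional to $b(s;k,q_j)H(s)$.

Let $s\ge1$ and apply (3) to the vector inside this expectation. All terms on the left of (3) are nonnegative, so we may keep only those for $Z_1,\dots,Z_s$. Lowering $Z_i$ to $p_j$ reduces $B$ by no more than lowering it to 1. Taking expectations and using symmetry gives

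$$s\,[H(s)-H(s-1)]\le H(s).$$

Equivalently, $s/H(s)$ is nondecreasing on $\{0,\dots,k\}$.

The law of $1+\mathrm{Bin}(k-1,q_j)$ has probabilities proportional to $s\,b(s;k,q_j)$. It is thus the conditional law of $N_{j+1}$ under $Q$ reweighted by a nondecreasing function, so it is stochastically larger.

The counts of $W^-$ are $N_j^-=(N_j-1)^+$. We have shown that under $Q$, given any history, $N^-_{j+1}$ is stochastically smaller than $\mathrm{Bin}(N_j^-,q_j)$. This also holds when $N_j=0$.

The counts $N'_j$ of $U$ start at $N'_1=n-1=N_1^-$ and have transitions $\mathrm{Bin}(N'_j,q_j)$. A binomial variable is stochastically increasing in its number of trials. Using a common uniform variable at each level, we can therefore couple the two sequences so that $N_j^-\le N'_j$ for all $j$. Every order statistic of $W^-$ is then at most the corresponding order statistic of $U$, which proves (5). □

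**Proof of Proposition 4.2:** The benchmark $B^{(m)}$ satisfies (9), so by Theorem 3.1 it suffices to compute its mean. We use the identity of Daniels (1945): if $\xi_1\le\dots\le\xi_L$ are the order statistics of $L$ independent uniform variables on $(0,1)$ and $a>0$, then

$$\mathbb P(\xi_l>la\text{ for }l=1,\dots,L)=(1-La)^+.$$

Write $W=X\wedge h$ as in Lemma 3.1, and define

$$\Gamma(p)=\max_{m\le k\le n}k\min(X_{(k)},p).$$

This function is continuous, nondecreasing and piecewise linear, with $\Gamma(1)=n$ and $\Gamma(h)=B^{(m)}(W)$.

Fix $p>1$, put $q=1/p$, and let $N$ be the number of $X_i$ above $p$. Almost surely, $\Gamma'(p)=k$ if $N=k\ge m$ and

$$(k+l)X_{(k+l)}<kp\qquad\text{for }l=1,\dots,n-k.$$

Otherwise $\Gamma'(p)=0$.

Given $N=k$, the variables $(1/X_i-q)/(1-q)$ for the $n-k$ valuations below $p$ are independent and uniform on $(0,1)$. In terms of their order statistics, the displayed condition reads $\xi_l>l/(k(p-1))$. By Daniels' identity its probability is $(kp-n)^+/(k(p-1))$. Hence

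$$\mathbb E\,\Gamma'(p)=\sum_{k=m}^nb(k;n,q)\,\frac{(k-nq)^+}{1-q}.$$

For $1\le k\le n$, with $b(n;n-1,q)=0$, direct calculation gives

$$(k-nq)\,b(k;n,q)=nq(1-q)\big[b(k-1;n-1,q)-b(k;n-1,q)\big].$$

The sum therefore telescopes to $nq\,b(j_0;n-1,q)$, where $j_0$ is the larger of $m-1$ and the integer part of $nq$. The same identity shows that $b(j;n-1,q)$ is nondecreasing in $j$ up to the integer part of $nq$ and decreasing afterwards. Thus $j_0$ maximizes it over $j\ge m-1$. Integrating over $p\in(1,h)$ by Tonelli's theorem and dividing by $n$ gives (11).

Finally, let $m=1$ and $h<\infty$. By Stirling's formula, $\max_jb(j;n-1,q)$ is asymptotic to $(2\pi nq(1-q))^{-1/2}$ for fixed $q\in(0,1)$, and it is bounded by an absolute constant times that quantity. Dominated convergence gives

$$\sqrt{2\pi n}\,\Big(\frac1{c^*}-1\Big)\longrightarrow\int_{1/h}^1\frac{dq}{q^{3/2}(1-q)^{1/2}}=2\sqrt{h-1},$$

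which is the stated asymptotic. □
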